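# WHICH RECURSIVE UTILITIES ARISE FROM MULTI-PERIOD RISK SHARING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pool of agents who maximize concave expected utilities of their payment streams, and who share a multi-period risk optimally, acts as one agent whose preference functional is a sup-convolution. We ask when this functional is a smooth, stationary recursive utility with a constant discount factor. A translation invariant recursive utility arises in this way if and only if it is concave and weakly prefers early resolution of uncertainty. Two agents then suffice, for any finite horizon. Conversely, with three or more dates, a recursive utility on the real line that is strictly concave, nondegenerate and sensitive to timing at every level can arise only if its absolute risk aversion is constant. An Epstein-Zin utility that is not time-additive is not even a limit of pools of monotone agents. With three or more dates, no pool reproduces it on any interval of payments.

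## KEYWORDS

Pareto optimality, sup-convolution, representative agent, recursive utility, multi-period risks.

## 1. INTRODUCTION

It has been known since Borch (1962) and Wilson (1968) that expected utility maximizers who share a one-period risk optimally can be replaced by a single expected utility maximizer. The same holds over several periods for time-additive utilities (see Constantinides (1982)). Barrieu and Scandolo (2008) dropped time-additivity. Their agents evaluate a stream by an *expected utility for processes* $\mathbb Ew(X_1,\dots,X_N)$, and the Pareto optimal allocations are the solutions of a weighted sup-convolution problem. They characterize these allocations. Here we study the value of the problem, that is, the preference functional of the representative agent.

This functional need not be an expected utility. The agents divide today's payment before they see tomorrow's, so the pool can value early information although none of its members does. A taste for early information is also a distinctive feature of the recursive utilities of Kreps and Porteus (1978) and Epstein and Zin (1989). These are routinely assigned to the representative agent in asset pricing (see Bansal and Yaron (2004)), while their plausibility for individuals has been questioned (see Epstein, Farhi and Strzalecki (2014)). It is therefore natural to ask whether they could be a product of aggregation. *Which recursive utilities are sup-convolutions of expected utilities for processes?*

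We know of no earlier treatment of this question. The closest work concerns preferences induced by an interim decision. Spence and Zeckhauser (1972) and Machina (1984) study their departure from expected utility, and Kreps and Porteus (1979) ask when they are recursive. Ergin and Sarver (2015) show that, in a broad class of models, a preference for early resolution can be represented by a hidden action. There the action and its payoff may be chosen freely. In a pool the action must be a transfer between agents with concave utilities, and this turns out to be much more restrictive. A different literature starts from agents who are themselves recursive and studies their optimal allocations (see Dumas, Uppal and Wang (2000) or, for dynamic risk measures, Tam, Ghossoub and Pesenti (2026)).

We obtain three results for smooth, stationary recursive utilities with a constant discount factor. The first settles the translation invariant case: concavity and preference for early resolution are necessary and sufficient, and we give two agents and their contract explicitly. The other two apply to *regular* utilities, meaning strictly concave ones with a finite tolerance for intertemporal substitution. Every such utility that is a limit of pools of monotone agents satisfies an explicit inequality. With at least three dates, every such utility that comes from a pool and is sensitive to timing at every level has an affine risk tolerance and satisfies a further sign condition. Each of these two restrictions excludes all Epstein-Zin utilities except the time-additive ones.

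Section 2 fixes the framework. Section 3 treats the translation invariant case, and Section 4 establishes the general restrictions. Section 5 applies the results to the usual specifications, and Section 6 concludes.

## 2. POOLS AND RECURSIVE UTILITIES

### 2.1. The representative agent of a pool

There are $N\ge2$ dates and a filtration $(\mathcal F_n)_{1\le n\le N}$ on a probability space. We write $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_n]$, and $\mathbf L^\infty$ for the space of bounded adapted streams $\mathbf X=(X_1,\dots,X_N)$. A *tree* is a finite filtered space in which every point is an atom of $\mathcal F_N$ with positive probability.

**Definition 2.1** An *agent* is a concave, upper semicontinuous function $w:\mathbb R^N\to[-\infty,\infty)$, not identically $-\infty$. It is *monotone* if it is nondecreasing in each variable. A *pool* is a finite family of agents $w_1,\dots,w_M$. With $U_i=\mathbb Ew_i$, its sup-convolution is
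$$S(\mathbf X)=\sup\Big\{\sum_iU_i(\mathbf X^i):\ \mathbf X^i\in\mathbf L^\infty,\ \sum_i\mathbf X^i=\mathbf X\Big\}.$$

Pareto weights are absorbed in the $w_i$. The definition includes the utility functions for processes of Barrieu and Scandolo (2008). The value $-\infty$ also admits utilities with a restricted domain, such as the logarithm.

### 2.2. Recursive utilities

Let $I$ be an open interval and let $u:I\to\mathbb R$ be smooth, with $u'>0>u''$. Let $\Phi:I^2\to I$ be smooth, with positive first partial derivatives, and suppose that
$$\Phi(x,x)=x,\qquad \Phi_y(x,x)=\beta\qquad(x\in I)$$
for a constant discount factor $\beta\in(0,1)$. Set $W(x,m)=u(\Phi(x,u^{-1}(m)))$.

**Definition 2.2** The *recursive utility* of a stream with values in a compact subset of $I$ is $U(\mathbf X)=\mathbb EV_1$, where
$$V_N=u(X_N),\qquad V_n=W(X_n,\mathbb E_nV_{n+1})\quad(n<N).$$
It is *regular* if it is strictly concave on every tree and $\Phi_{xx}(x,x)<0$ for all $x\in I$.

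For a regular utility, define the tolerances for risk and for intertemporal substitution by
$$T(x)=-\frac{u'(x)}{u''(x)},\qquad \sigma(x)=-\frac{\beta(1-\beta)}{\Phi_{xx}(x,x)},$$
and put $\omega=\beta(\sigma-T)$ and $r=u'T$. For the usual aggregator $\Phi(x,y)=v^{-1}((1-\beta)v(x)+\beta v(y))$, one has $\sigma=-v'/v''$.

At $(x,u(x))$ we have $W_x=(1-\beta)u'$, $W_m=\beta$ and $W_{xx}=u'\Phi_{xx}+(1-\beta)^2u''$. Differentiating the first two identities in $x$ and comparing with the third gives
$$W_{mm}=\frac\mu r,\quad W_{xm}=-\frac{\mu u'}r,\quad W_{xx}=\frac{(\mu-1+\beta)u'^2}{r},\qquad \mu=\beta(1-\beta)\Big(1-\frac T\sigma\Big).\tag{1}$$
Convexity of $W$ in $m$ is the condition of Kreps and Porteus (1978) for a weak preference for early resolution. In view of (1), we call a regular utility *timing-sensitive* if $\sigma(x)\ne T(x)$ for all $x\in I$.

**Definition 2.3** A pool *represents* $U$ if $S(\mathbf X)=U(\mathbf X)$ for every $I$-valued stream on every tree. We say that $U$ is a *limit of pools* if the sup-convolutions $S_k$ of some sequence of pools, of arbitrary sizes, converge to $U$ at every such stream.

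**Remark 2.4** Nothing is gained by requiring only that $S=h\circ U$ for a strictly increasing real function $h$. Consider a tree with two states, revealed at date 1, and a stream that is constant in each state. Both $S$ and $U$ average their values over the two states. Hence $h$ is affine and can be absorbed in the $w_i$.

The following necessary conditions are standard for induced preferences.

**Lemma 2.5** *If $U$ is a limit of pools, then $U$ is concave on every tree and $W$ is convex in $m$. If $U$ is also regular, then $\sigma\ge T$.*

*Proof.* Each $S_k$ is concave. Now let one of two states, of probabilities $p$ and $1-p$, be revealed at date 2, and consider the stream $(x,\xi_j,\dots,\xi_j)$ in state $j$. Its value under $S_k$ is a supremum of affine functions of $p$. The limit $W(x,pu(\xi_1)+(1-p)u(\xi_2))$ is thus convex in $p$. The last assertion follows from (1). □

## 3. THE TRANSLATION INVARIANT CASE

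We call $U$ *translation invariant* if $I=\mathbb R$ and
$$u(x)=-e^{-\gamma x},\qquad\Phi(x,y)=y+\varphi(x-y),$$
where $\gamma>0$, $\varphi(0)=0$ and $0<\varphi'<1$. In this class the conditions of Lemma 2.5 are also sufficient.

**Theorem 3.1** *For a translation invariant recursive utility, the following statements are equivalent:*

1. *$U$ is a limit of pools;*
2. *$U$ is concave on every tree and $W$ is convex in $m$;*
3. *$0\le-\varphi''\le\gamma\varphi'(1-\varphi')$;*
4. *there are two monotone agents whose sup-convolution is attained and equals $U$ on $\mathbf L^\infty$, on every filtered probability space.*

*Proof.* The implication 4 ⇒ 1 is immediate, and 1 ⇒ 2 is Lemma 2.5.

2 ⇒ 3. Deterministic streams $(x,y,\dots,y)$ show that $u\circ\Phi$ is concave, so $\{\Phi\ge0\}$ is convex. The hypograph of $\Phi$ is $\{(x,y,c):\Phi(x-c,y-c)\ge0\}$, which is then convex too. Thus $\varphi''\le0$.

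Next, write $W(x,m)=-\Lambda(e^{-\gamma x},-m)$, where
$$\Lambda(p,q)=qe^{-\gamma\varphi(t)},\qquad t=\gamma^{-1}\log(q/p).$$
Then $\nabla\Lambda=(e^{\gamma s(t)},e^{\gamma\tau(t)})$, with
$$s(t)=t-\varphi(t)+\gamma^{-1}\log\varphi'(t),\qquad\tau(t)=-\varphi(t)+\gamma^{-1}\log(1-\varphi'(t)).$$
So $W$ is convex in $m$ exactly when $\tau'\le0$, which is the second inequality in statement 3.

3 ⇒ 4. Now $\Phi$ is concave. So is $\Lambda$, being concave in $q$ and homogeneous of degree one. Let
$$C=\{(s,\tau)\in\mathbb R^2:\ e^{\gamma s}p+e^{\gamma\tau}q\ge\Lambda(p,q)\ \text{ for all }p,q>0\}.$$
Substituting $p=e^{-\gamma(x+s)}$ and $q=e^{-\gamma(y+\tau)}$ turns the defining condition into
$$\Phi(x+s,y+\tau)\ge-\gamma^{-1}\log(e^{-\gamma x}+e^{-\gamma y})\quad\text{for all }x,y.$$
Hence $C$ is closed, convex and stable under addition of $\mathbb R^2_+$. Taking $x=y=0$ also shows that $(1-\beta)s+\beta\tau\ge\Phi(s,\tau)\ge-\gamma^{-1}\log2$ on $C$. Therefore $C$ is the epigraph of a convex, nonincreasing, lower semicontinuous function $\rho:\mathbb R\to(-\infty,\infty]$.

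By concavity and Euler's identity, $(s(t),\tau(t))$ belongs to $C$, with equality in the defining condition when $q/p=e^{\gamma t}$. In particular, $\rho(s(t))=\tau(t)$.

Define functions on $\mathbb R^N$ by
$$H_0=0,\qquad H_n=H_{n-1}+\rho(x_n-H_{n-1})\quad(1\le n<N),$$
with $H_n=\infty$ if $H_{n-1}=\infty$. The map $(x,d)\mapsto d+\rho(x-d)$ is convex, lower semicontinuous and nonincreasing in $x$, and it increases to $\infty$ in $d$. By induction, $H_n$ is a convex, lower semicontinuous, nonincreasing function of $x_1,\dots,x_n$. We take
$$w_A(x)=-\sum_{n<N}e^{-\gamma x_n}-\tfrac12e^{-2\gamma x_N},\qquad w_B(x)=-\tfrac12e^{-2\gamma(x_N-H_{N-1}(x))}.\tag{2}$$
These functions are concave, upper semicontinuous and nondecreasing.

Let $(\mathbf X-\mathbf Y,\mathbf Y)$ be an allocation with $U_B(\mathbf Y)>-\infty$. Then $H_n=H_n(\mathbf Y)$ is finite and adapted. Put $R_n=-V_n$, so that $R_n=\Lambda(e^{-\gamma X_n},\mathbb E_nR_{n+1})$. Since $(Y_n-H_{n-1},H_n-H_{n-1})\in C$,
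$$e^{\gamma H_{n-1}}R_n\le e^{-\gamma(X_n-Y_n)}+\mathbb E_n[e^{\gamma H_n}R_{n+1}]\qquad(n<N).\tag{3}$$
At the last date, the inequality of arithmetic and geometric means gives
$$e^{\gamma H_{N-1}}R_N\le\tfrac12e^{-2\gamma(X_N-Y_N)}+\tfrac12e^{-2\gamma(Y_N-H_{N-1})}.\tag{4}$$
All terms are nonnegative. Taking expectations and chaining the inequalities, we get $U_A(\mathbf X-\mathbf Y)+U_B(\mathbf Y)\le U(\mathbf X)$.

Finally, put $t_n=X_n-u^{-1}(\mathbb E_nV_{n+1})$ and
$$Y_n=s(t_n)+\sum_{k<n}\tau(t_k)\quad(n<N),\qquad Y_N=\tfrac12\Big(X_N+\sum_{k<N}\tau(t_k)\Big).\tag{5}$$
This stream is bounded and adapted, and $H_n(\mathbf Y)=\sum_{k\le n}\tau(t_k)$. In particular $w_B\not\equiv-\infty$. Both (3) and (4) are now equalities. □

**Remark 3.2** Writing a recursive utility as an optimum over discount processes is an idea of Geoffard (1996) and Dumas, Uppal and Wang (2000). The additional step here is that exponential utility converts discount factors into transfers, which a concave counterparty can supply. Agent A is time-additive, agent B measures the last payment against a reference level built from the earlier ones, and (5) is a Pareto optimal contract between them. Depending on $\varphi$, the function $w_B$ may take the value $-\infty$.

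## 4. GENERAL RESTRICTIONS ON REPRESENTATIVE AGENTS

Throughout this section $U$ is regular. No invariance is assumed.

### 4.1. Prices

On a tree, an adapted price stream $\mathbf Z$ assigns the cost $\langle\mathbf Z,\mathbf X\rangle=\mathbb E\sum_nZ_nX_n$. For a functional $P$, put $P^*(\mathbf Z)=\sup_{\mathbf X}\{P(\mathbf X)-\langle\mathbf Z,\mathbf X\rangle\}$. Every pool satisfies $S^*=\sum_iU_i^*$, and each $U_i^*>-\infty$.

**Lemma 4.1** *On a tree, let $\mathbf X$ be an $I$-valued critical point of $U-\langle\mathbf Z,\cdot\rangle$.*

1. *If $S_k\to U$ as in Definition 2.3, then $S_k^*(\mathbf Z)\to U(\mathbf X)-\langle\mathbf Z,\mathbf X\rangle$.*
2. *If a pool represents $U$, then each $U_i-\langle\mathbf Z,\cdot\rangle$ has a unique maximizer $\mathbf X^i$. Moreover, $\sum_i\mathbf X^i=\mathbf X$ and $\sum_iU_i(\mathbf X^i)=U(\mathbf X)$.*

*Proof.* 1. Take a closed cube of $I$-valued streams centred at $\mathbf X$. For large $k$, the concave function $S_k$ is finite at its centre and vertices, hence on the whole cube. Pointwise convergence of finite concave functions on an open convex set is locally uniform (Rockafellar (1970), Theorem 10.8). So $S_k\to U$ uniformly on a closed ball around $\mathbf X$.

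By strict concavity, the maximum of $U-\langle\mathbf Z,\cdot\rangle$ on the boundary of this ball is smaller than its value at $\mathbf X$. The same holds for $S_k-\langle\mathbf Z,\cdot\rangle$ when $k$ is large. Its global supremum is then its supremum over the ball, which proves the claim.

2. The same argument shows that $\mathbf X$ is the only maximizer of $S-\langle\mathbf Z,\cdot\rangle$, and that $S^*$ is finite near $\mathbf Z$. Each $U_i^*$ is therefore finite near $\mathbf Z$. Thus the upper semicontinuous function $U_i-\langle\mathbf Z,\cdot\rangle$ tends to $-\infty$ at infinity and has a maximizer.

Since $S^*=\sum_iU_i^*$, any choice of maximizers sums to a maximizer for $S$, hence to $\mathbf X$, and has total utility $U(\mathbf X)$. Varying one choice at a time gives uniqueness. □

### 4.2. A second order formula

Fix $x_0,\dots,x_K\in I$ and $\lambda_0>0$, and set
$$z=\lambda_0(1-\beta)u'(x_0),\qquad y_j=\lambda_0\beta u'(x_j).$$
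For $\nu\in(0,\infty)^{K+1}$ write $|\nu|=\sum_j\nu_j$. The *fan* $\zeta_\nu$ with $N'\ge2$ dates is the following tree with prices:

- At the first date nothing is known, and the price is $z/|\nu|$.
- At the second date, state $j$ is revealed with probability $\nu_j/|\nu|$.
- The price in state $j$ at date $n\ge2$ is $c_ny_j$, where $c_n=(1-\beta)\beta^{n-2}$ for $n<N'$ and $c_{N'}=\beta^{N'-2}$.

Note that $\sum_nc_n=1$. Consider the stream $(a,\xi_j,\dots,\xi_j)$. Its $N'$-date recursive utility is $W(a,m)$, where $m=\sum_j\nu_ju(\xi_j)/|\nu|$. The derivative of this utility with respect to the payment at date $n\ge2$ in state $j$ is $(\nu_j/|\nu|)W_m(a,m)c_nu'(\xi_j)$. Hence the stream is a critical point of $\lambda U-\langle\mathbf Z,\cdot\rangle$, among all streams, when
$$\lambda|\nu|W_x(a,m)=z,\qquad\lambda W_m(a,m)u'(\xi_j)=y_j\quad(0\le j\le K).\tag{6}$$

These equations also make sense for all $\nu$ near $\delta_0=(1,0,\dots,0)$. At $\nu=\delta_0$ they are solved by
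$$a=\xi_0,\qquad\lambda u'(\xi_j)=\lambda_0u'(x_j).\tag{7}$$
We shall use the function
$$G(x,\xi)=\frac{u(\xi)-u(x)}{u'(x)T(x)}-1.$$

**Lemma 4.2** *The solution (7) extends to a smooth solution of (6) for $(\lambda,\nu)$ near $(\lambda_0,\delta_0)$. Along it, the function*
$$f(\lambda,\nu)=\lambda|\nu|W(a,m)-za-\sum_j\nu_jy_j\xi_j$$
*satisfies $f_\lambda=|\nu|W(a,m)$ and*
$$f_{\nu_j\nu_k}(\lambda,\delta_0)=z\big[T(a)+\omega(a)G(a,\xi_j)G(a,\xi_k)\big].\tag{8}$$

*Proof.* We linearize (6) at (7), with $\lambda$ fixed. The functions $u',r,T,\sigma,\mu,\omega$ are evaluated at $a$ unless indicated otherwise. Put $\kappa=W_m(a,m)$, $G_j=G(a,\xi_j)$ and
$$\ell_0=\sum_j\dot\nu_j,\qquad\ell_1=\sum_jG_j\dot\nu_j,\qquad s=\frac{u'\dot a}r,\qquad t=\frac{\dot m}r.$$
By (1), $\dot\kappa=\mu(t-s)$. The two parts of (6) and the definition of $m$ give, respectively,
$$(1-\beta)(\ell_0-s)=\dot\kappa,\qquad\dot\xi_j=T(\xi_j)\dot\kappa/\beta,\qquad t=\ell_0+\ell_1+\dot\kappa/\beta.$$
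Thus $\dot\kappa=\mu\ell_1+(1-T/\sigma)\dot\kappa$, that is,
$$\dot\kappa=(1-\beta)\omega\ell_1/T.$$
If $\dot\nu=0$, then $\dot a$ and all the $\dot\xi_j$ vanish. The implicit function theorem therefore applies.

By (6), the expression defining $f$ is stationary in $(a,\xi)$. This gives the formula for $f_\lambda$, and also
$$f_{\nu_j}=\lambda\big[W+\kappa(u(\xi_j)-m)\big]-y_j\xi_j.$$
Using (6) again, the variation of this expression is
$$\lambda\big[W_x\dot a+(u(\xi_j)-m)\dot\kappa\big]=\lambda r\big[(1-\beta)s+(G_j+1)\dot\kappa\big]=\lambda r\big[(1-\beta)\ell_0+G_j\dot\kappa\big].$$
Since $\lambda(1-\beta)r=zT$, it equals $z[T\ell_0+\omega G_j\ell_1]$. □

### 4.3. An inequality for limits of pools

**Theorem 4.3** *Let $N\ge2$. If a regular recursive utility is a limit of pools of monotone agents, then*
$$T(x)+\beta\big(\sigma(x)-T(x)\big)\,G(x,\xi)\,G(x,\xi')\ge0\qquad\text{for all }x,\xi,\xi'\in I.\tag{9}$$

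*Proof.* Use fans with $N'=N$, $\lambda_0=1$ and $(x_0,x_1,x_2)=(x,\xi,\xi')$. For a monotone agent $w_i$ on $\zeta_\nu$,
$$\phi(\nu):=|\nu|U_i^*(\mathbf Z)=\sup_aL(a,\nu),\qquad L(a,\nu)=-za+\sum_j\nu_jk_j(a),$$
where
$$k_j(a)=\sup_{b_2,\dots,b_N}\Big\{w_i(a,b_2,\dots,b_N)-y_j\sum_{n\ge2}c_nb_n\Big\}$$
is nondecreasing in $a$. We claim that, for $\nu',\nu''\ge0$,
$$\phi(\nu+\nu'+\nu'')+\phi(\nu)\ge\phi(\nu+\nu')+\phi(\nu+\nu'')\tag{10}$$
whenever the four terms are finite. This is the lattice argument of Topkis (1978). Let $a'$ and $a''$ be nearly optimal at $\nu+\nu'$ and $\nu+\nu''$. By symmetry we may assume $a'\le a''$. Then
$$L(a'',\nu+\nu'+\nu'')+L(a',\nu)-L(a',\nu+\nu')-L(a'',\nu+\nu'')=\sum_j\nu_j'\big(k_j(a'')-k_j(a')\big)\ge0,$$
which proves (10).

For positive $\nu$ near $\delta_0$, Lemma 4.1 gives $|\nu|S_k^*(\mathbf Z)\to f(1,\nu)$. Given four such points as in (10), all the individual terms are therefore finite for large $k$. Summing over the agents and passing to the limit, we see that $f(1,\cdot)$ satisfies (10). Hence $f_{\nu_1\nu_2}\ge0$ at positive $\nu$ near $\delta_0$, and by continuity at $\delta_0$. Formula (8) gives (9). □

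**Corollary 4.4** *Under the assumptions of Theorem 4.3, suppose that $u$ is unbounded on $I$ and that $\sigma(x)\neq T(x)$ at some point $x$. Then*
$$\sup_Iu\le u(x)+u'(x)T(x).\tag{11}$$

*Proof.* By Lemma 2.5, $\sigma(x)>T(x)$. Since $G(x,x)=-1$, taking $\xi=x$ in (9) shows that $u$ is bounded above. It is thus unbounded below. Letting $G(x,\xi')\to-\infty$ in (9) forces $G(x,\xi)\le0$ for all $\xi$. □

Exponential utility on $\mathbb R$ satisfies (11) with equality. Power and logarithmic utilities on $(0,\infty)$ violate it at every $x$. Indeed, for relative risk aversion $\gamma\le1$ the left side is infinite, while for $\gamma>1$,
$$G(x,tx)=\frac{1-\gamma t^{1-\gamma}}{\gamma-1},\tag{12}$$
which is positive for large $t$.

### 4.4. Rigidity with three dates

Inequality (9) always holds on a short enough interval around a given point. With three dates there is a restriction that applies on every interval and does not require monotone agents.

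The reason is that an agent chooses only one number at each node. The agent's continuation value is therefore flat in all directions but one. The argument is in the spirit of the rank conditions for collective demand of Browning and Chiappori (1998).

**Theorem 4.5** *Let $N\ge3$. If a regular, timing-sensitive recursive utility is represented by a pool, then $T$ is affine and*
$$T'(\sigma'-T')\le0\quad\text{on }I.\tag{13}$$

*Proof.* Fix $x=x_0,x_1,\dots,x_K\in I$. Use fans with $\lambda_0=\beta$ and $N'=N-1$, placed at dates $2,\dots,N$. Let $Q$ be the Hessian of $\nu\mapsto f_\lambda(\beta,\nu)$ at $\delta_0$. Steps 1 to 4 show that *$Q$ is not definite on any two-dimensional subspace*. Step 5 computes $Q$.

*Step 1: a family of trees.* Suppose that $Q$ is definite on a plane. By continuity, there is a small closed disc $D\subset(0,\infty)^{K+1}$, near $\delta_0$ and parallel to that plane, on which $f_\lambda(\beta,\cdot)$ is strongly convex or strongly concave.

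Let $\mathcal Z$ consist of the fans $\zeta_\nu$, $\nu\in D$, and of two deterministic fans $\zeta_-,\zeta_+$. The latter have $K=0$ and $\nu=1$, and are built from points $x_-<x<x_+$ of $I$. For $\lambda$ near $\beta$, Lemma 4.2 provides a critical stream on each $\zeta\in\mathcal Z$. Let $V(\lambda,\zeta)$ be its utility, and let $F(\lambda,\zeta)$ be $\lambda V$ minus its cost. Then $F_\lambda=V$.

Put $z_1=(1-\beta)u'(x)$. By (1), the Hessian of $W$ at $(x,u(x))$ has determinant $-(1-\beta)\mu u'^2/r^2\ne0$. So the equations
$$W_x(\bar a,\bar m)=z_1,\qquad W_m(\bar a,\bar m)=\lambda$$
have a smooth solution $(\bar a(\lambda),\bar m(\lambda))$, equal to $(x,u(x))$ at $\lambda=\beta$. Define
$$\Psi(\lambda,\zeta)=W(\bar a,\bar m)-\lambda\bar m-z_1\bar a+F(\lambda,\zeta),\qquad h(\lambda,\zeta)=V(\lambda,\zeta)-\bar m.$$
Then $\Psi_\lambda=h$, and $h(\lambda,\zeta_-)<0<h(\lambda,\zeta_+)$ for $\lambda$ near $\beta$.

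A finitely supported probability $\pi$ on $\mathcal Z$ defines an $N$-date tree with prices. At date 1 nothing is known and the price is $z_1$. At date 2 a fan is drawn according to $\pi$. Call $\pi$ *$\lambda$-balanced* if $\int h(\lambda,\cdot)\,d\pi=0$. Every $\zeta$ is in the support of such a law, as one sees by mixing it with $\zeta_+$ or $\zeta_-$.

For a $\lambda$-balanced law, consider the stream that pays $\bar a(\lambda)$ and then follows the critical streams. It has $\mathbb EV_2=\bar m(\lambda)$, so it is a critical point of $U-\langle\mathbf Z,\cdot\rangle$.

*Step 2: the first payments depend only on $\lambda$.* Let
$$J_i(a,\zeta)=-z_1a+\sup_{\mathbf Y}\big\{\mathbb E^\zeta w_i(a,\mathbf Y)-\text{cost of }\mathbf Y\text{ on }\zeta\big\},$$
where $\mathbf Y$ ranges over streams on $\zeta$ and $\mathbb E^\zeta$ is the expectation on $\zeta$. The set of $a$ with $J_i(a,\zeta)>-\infty$ does not depend on $\zeta$. As $U_i^*(\mathbf Z)$ is finite on balanced trees, it follows that $J_i<\infty$.

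We claim that there are numbers $a_i(\lambda)$ which maximize $\int J_i(a,\cdot)\,d\pi$ for every $\lambda$-balanced $\pi$, and which satisfy
$$\sum_iJ_i(a_i(\lambda),\zeta)=\Psi(\lambda,\zeta)\qquad(\zeta\in\mathcal Z).\tag{14}$$

Take a $\lambda$-balanced $\pi$ and the maximizers $\mathbf X^i$ of Lemma 4.1, with first payments $a_i^\pi$. Keep all the streams fixed and replace $\pi$ by any $\pi'$ with the same support. Since $S=U$,
$$W\Big(\bar a,\int V\,d\pi'\Big)\ge\int\sum_i\mathbb E^\zeta w_i(\mathbf X^i)\,\pi'(d\zeta),$$
with equality at $\pi'=\pi$. The right side is affine in $\pi'$, so it is the tangent to the left side at $\pi$. Thus $\sum_i\mathbb E^\zeta w_i(\mathbf X^i)=W(\bar a,\bar m)+\lambda h(\lambda,\zeta)$ on the support of $\pi$. Each $\mathbf X^i$ attains $J_i(a_i^\pi,\zeta)$ on every fan of this support. Subtracting costs therefore gives (14) there, with $a_i^\pi$ in place of $a_i(\lambda)$.

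Let $\pi''$ be $\lambda$-balanced, with support contained in that of $\pi$. On its tree, the restrictions of the $\mathbf X^i$ have total utility net of costs $\int\Psi\,d\pi''$. By the preceding paragraph applied to $\pi''$, this is the sum of the individual maxima. The restrictions are thus the unique maximizers, and $a_i^{\pi''}=a_i^\pi$. Comparing any two balanced laws with their average shows that $a_i^\pi$ depends only on $\lambda$. The claim follows.

*Step 3: a perturbation.* Write $h=h(\beta,\cdot)$ and, for small $\varepsilon>0$,
$$\Delta_i=J_i(a_i(\beta+\varepsilon),\cdot)-J_i(a_i(\beta),\cdot).$$
By (14), $\sum_i\Delta_i=\varepsilon h+O(\varepsilon^2)$ uniformly on $\mathcal Z$. If $\pi$ is $\beta$-balanced, the integrals $\int\Delta_i\,d\pi$ are nonpositive and their sum is $O(\varepsilon^2)$. Each of them is therefore $O(\varepsilon^2)$, uniformly in $\pi$.

Put $\theta_i=\Delta_i(\zeta_+)/h(\zeta_+)$. The function $\Delta_i-\theta_ih$ vanishes at $\zeta_+$ and has integral $O(\varepsilon^2)$ under every $\beta$-balanced law. The balanced law on $\{\zeta_-,\zeta_+\}$ shows that its value at $\zeta_-$ is $O(\varepsilon^2)$. As $h$ is bounded, any other $\zeta$ can be balanced against $\zeta_+$ or $\zeta_-$ while keeping a weight bounded away from zero. Hence
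$$\Delta_i=\theta_ih+O(\varepsilon^2)\quad\text{uniformly on }\mathcal Z.\tag{15}$$
Also $\sum_i\theta_i=\varepsilon+O(\varepsilon^2)$. For each small $\varepsilon$, we may thus fix an agent $i$ with $\theta_i\ge\varepsilon/(2M)$.

*Step 4: flat diameters.* For $\lambda\in\{\beta,\beta+\varepsilon\}$ and $a=a_i(\lambda)$, consider on $D$ the convex function
$$\phi^\lambda(\nu)=|\nu|J_i(a,\zeta_\nu)=-z_1a|\nu|+\sup_b\Big\{-zb+\sum_j\nu_jk_j(b)\Big\},$$
where now
$$k_j(b)=\sup_{b_3,\dots,b_N}\Big\{w_i(a,b,b_3,\dots,b_N)-y_j\sum_{n\ge3}c_{n-1}b_n\Big\}.$$
The $k_j$ are concave, have the same nonempty effective domain, and never equal $+\infty$. By Step 2, the supremum at the centre $\nu^0$ of $D$ is attained at some $b^0$.

The superdifferential of a sum of proper concave functions is the sum of their superdifferentials when the relative interiors of their domains meet (Rockafellar (1970), Theorem 23.8). So there are $p_j\in\partial k_j(b^0)$ with $\sum_j\nu_j^0p_j=z$. The point $b^0$ remains optimal for every $\nu\in D$ with $\sum_j\nu_jp_j=z$. Consequently, $\phi^\lambda$ is affine on some diameter of $D$.

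For a diameter with endpoints $\nu^0\pm d$, write $[\phi]_d=\phi(\nu^0+d)+\phi(\nu^0-d)-2\phi(\nu^0)$. Since $|\nu|h(\zeta_\nu)=f_\lambda(\beta,\nu)-u(x)|\nu|$, formula (15) gives, uniformly in $d$,
$$[\phi^{\beta+\varepsilon}]_d-[\phi^\beta]_d=\theta_i\,[f_\lambda(\beta,\cdot)]_d+O(\varepsilon^2).$$

If $f_\lambda(\beta,\cdot)$ is strongly convex on $D$, the right side is positive for all diameters once $\varepsilon$ is small. But the left side is nonpositive on a diameter where $\phi^{\beta+\varepsilon}$ is affine. In the strongly concave case the right side is negative, while the left side is nonnegative on a diameter where $\phi^\beta$ is affine. Both cases are impossible, which proves the assertion about $Q$.

*Step 5: the signature of $Q$.* Along (7) we have $\lambda\,\partial_\lambda\xi_j=T(\xi_j)$. Moreover $r'=u'(T'-1)$. At $\lambda=\beta$ it follows that $\lambda\,\partial_\lambda G(a,\xi_j)=\Gamma(x_j)$, where
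$$\Gamma(\xi)=\frac{r(\xi)-r(x)-(T'(x)-1)(u(\xi)-u(x))}{r(x)},\qquad\Gamma'(\xi)=\frac{u'(\xi)\,(T'(\xi)-T'(x))}{r(x)}.$$
Let $\ell_0,\ell_1$ be the linear forms in the proof of Lemma 4.2, and let $\ell_2=\sum_j\Gamma(x_j)\dot\nu_j$. Differentiating (8) in $\lambda$ yields
$$\frac\beta z\,Q=TT'\,\ell_0^2+T\omega'\,\ell_1^2+2\omega\,\ell_1\ell_2,\tag{16}$$
with all coefficients evaluated at $x$.

Suppose that $T$ is not affine, and choose $x$ with $T'(x)\ne0$. Then $\Gamma\not\equiv0$, while $\Gamma(x)=\Gamma'(x)=0$ and $G_\xi(x,x)\neq0$. The functions $1$, $G(x,\cdot)$ and $\Gamma$ are thus linearly independent. We can therefore choose $x_1,x_2,x_3$ so that $\ell_0,\ell_1,\ell_2$ are independent.

The last two terms of (16) form a quadratic form in $(\ell_1,\ell_2)$ with determinant $-\omega^2<0$, so they take both signs. Since $TT'\neq0$, the form $Q$ is definite on some plane, a contradiction.

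Hence $T$ is affine and $\ell_2=0$. For any $x\in I$, take $K=1$ and $x_1\neq x$. Then $\ell_0$ and $\ell_1$ are independent. As (16) is not definite, $T'(x)\omega'(x)\le0$, which is (13). □

## 5. CONSEQUENCES AND EXAMPLES

### 5.1. The real line and the half-line

**Proposition 5.1** *Let $N\ge3$ and let $U$ be regular and timing-sensitive.*

1. *If $I=\mathbb R$ and a pool represents $U$, then $u$ has constant absolute risk aversion.*
2. *If $I=(0,\infty)$ and $u'(0+)=\infty$, then no pool of monotone agents represents $U$.*

*Proof.* If a pool represents $U$, then $T$ is affine by Theorem 4.5. A positive affine function on $\mathbb R$ is constant, which proves statement 1. In the second case, $u'(0+)=\infty$ means $\int_0^1dx/T(x)=\infty$, so $T(0+)=0$. Thus $u$ is a power or logarithmic utility, up to a positive affine transformation. This contradicts Corollary 4.4. □

### 5.2. Epstein-Zin utility

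Let $u$ and $v$ be power or logarithmic utilities on $(0,\infty)$, with relative risk aversions $\gamma>0$ and $1/\psi>0$. Let $\Phi(x,y)=v^{-1}((1-\beta)v(x)+\beta v(y))$. Then $T(x)=x/\gamma$ and $\sigma(x)=\psi x$.

This utility is regular. On each atom of $\mathcal F_1$, the quantity $u^{-1}(V_1)$ is a nested power mean with exponents below one. It is concave and homogeneous of degree one. By the equality case of Minkowski's inequality, it is strictly concave between non-proportional streams. Composition with $u$ gives strict concavity.

**Proposition 5.2** *For Epstein-Zin utility, the following statements hold.*

1. *For $N\ge2$, it is a limit of pools of monotone agents on $(0,\infty)$ if and only if $\gamma\psi=1$.*
2. *For $N\ge3$ and any nonempty open interval $I\subset(0,\infty)$, its restriction to $I$ is represented by a pool if and only if $\gamma\psi=1$.*

*Proof.* If $\gamma\psi=1$, then $W(x,m)=(1-\beta)u(x)+\beta m$, and $U$ is the expected utility of one time-additive monotone agent. Conversely, statement 1 follows from Corollary 4.4 and the discussion after it. In statement 2, Lemma 2.5 gives $\psi\ge1/\gamma$, and strict inequality would contradict (13). □

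**Remark 5.3** The first obstruction does not need extreme payments at the usual parameter values. Take $\gamma=10$ and $\psi=1.5$, as in Bansal and Yaron (2004), and $\beta\ge0.9$. By (12), $G(x,1.4x)>0.057$ and $G(x,0.95x)<-1.65$. Since $14\times0.9\times0.057\times1.65>1$, inequality (9) fails. This utility is therefore not a limit of pools of monotone agents on any interval $(c,1.5c)$, even with two dates.

### 5.3. Exponential specifications

Replace the two power utilities above by exponential ones, with absolute risk aversions $\gamma$ for $u$ and $\alpha>0$ for $v$. Then
$$\varphi(t)=-\alpha^{-1}\log\big((1-\beta)e^{-\alpha t}+\beta\big),\qquad-\varphi''=\alpha\varphi'(1-\varphi').$$
By Theorem 3.1, this utility is represented by two agents exactly when $\alpha\le\gamma$. The whole range of preference for early resolution is thus attainable, whereas for Epstein-Zin utility only its time-additive boundary is.

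Finally, $\varphi(t)=(1-\beta)t$ gives the risk-sensitive recursion of Hansen and Sargent (1995) with linear one-period payoffs. Here $\rho$ is affine with slope $-(1-\beta)/\beta$. Agent B in (2) then has an exponential utility of the discounted sum
$$(1-\beta)\sum_{n<N}\beta^{n-1}x_n+\beta^{N-1}x_N.$$
This special case is close to the classical savings problem with exponential utility (see Caballero (1990)), with B in the role of the bank. Up to the weights and A's risk aversion at the last date, the two agents are the two exponential examples in Section 5.3 of Barrieu and Scandolo (2008). That paper pairs each type with itself. Pairing one with the other produces a recursive utility.

## 6. CONCLUDING COMMENTS

Risk sharing among expected utility maximizers can generate a recursive representative agent with a strict preference for early resolution. In the translation invariant class, two agents generate every concave utility with this preference. For regular, timing-sensitive utilities on the real line and at least three dates, constant absolute risk aversion is necessary. Epstein-Zin utility, unless it is time-additive, cannot be justified by pooling monotone expected utility maximizers, however many there are.

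The results do not classify all aggregators. When $u$ is exponential and $\Phi$ is not translation invariant, we have only necessary conditions. We also do not know whether Theorem 4.5 extends to limits of pools, since its proof uses a fixed number of agents. Finally, our agents share the same beliefs, and pools with different beliefs would need a separate study.
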